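# Regularized Inverse Wishart Graph Selection: The Signal Threshold and a Window of Inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kundu, Baladandayuthapani and Mallick (2013) estimate a Gaussian graph by fitting a scale mixture of inverse Wishart priors and taking, at each node, the sparsest point of a joint credible region. Their consistency theorem is for fixed dimension $p$. We determine how far it extends. We consider the exact posterior with fixed hyperparameters and $b$ degrees of freedom, well-conditioned models of bounded degree, and $n^{c}\le p\le e^{o(n)}$. When each node may have its own radius, the smallest edge strength that guarantees recovery of all neighborhoods is, up to constants,
$$\sqrt{\frac{\log p}{n}}+\frac{p}{n+p}\Big(1-\frac{(b+2)p}{n^2}\Big)_+ .$$
The lower bound holds even if the radii are chosen with knowledge of the true graph. Edges of constant strength are therefore lost when $p$ lies between a multiple of $n$ and a fixed fraction of $n^2/(b+2)$. In that window the weighted lasso used to compute the method also fails. For $p\ge n^2/(b+2)$ the sparsest-point rule becomes consistent again and attains the minimax rate. With one radius shared by all nodes, consistency at every fixed edge strength holds if and only if $p=o(n)$.

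## 1. INTRODUCTION

Gaussian graphical models describe conditional independence among $p$ variables through the zeros of a precision matrix. In genomic studies $p$ is often comparable to the sample size $n$, or larger, and a posterior search over graphs is then expensive. An attractive alternative is to fit a continuous prior on the complete graph and select edges afterwards.

Kundu, Baladandayuthapani and Mallick (2013), henceforth KBM, follow this route. Their Regularized Inverse Wishart (RIW) prior mixes an inverse Wishart distribution over a diagonal scale matrix $D$. They apply the penalized credible regions of Bondell and Reich (2012) at each node, and combine the neighborhoods as in Meinshausen and Bühlmann (2006). Their theory is for fixed $p$, although the method is meant for high dimensions.

Later work gives sufficient conditions for selection with growing $p$. These include the journal version of KBM (Kundu, Mallick and Baladandayuthapani, 2019) and, in regression, Zhang and Bondell (2018), who require $p=o(n/\log n)$ and signals at least of order $\sqrt{p/n}$. Zheng, Ferrari and Yang (2019) study necessary signal strengths for the related likelihood ratio confidence sets of models. The closest work on the prior is by Sarkar, Khare and Ghosh (2023). They show that diagonal scale mixtures contract in spectral norm when $p=o(n)$, and that the posterior mean is inconsistent when $p$ is proportional to $n$. This does not settle selection, since a sparse graph can be recovered long after spectral norm estimation has failed. To our knowledge, no matching upper and lower bounds for RIW selection were known.

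We obtain such bounds for well-conditioned models of bounded degree, with fixed hyperparameters. In summary:

1. On sparse vectors the credible regions behave approximately like ridge regression, with a penalty fixed by $n$, $p$ and the tail of the mixing distribution.
2. The signal needed for selection is the sum of this penalty and the information-theoretic rate.
3. The penalty is not monotone in $p$. Adding isolated nodes to a fixed six-node graph can destroy consistency, and adding many more restores it if the radii may differ across nodes.
4. With a common radius, as in KBM's theorem, the exact limit is $p=o(n)$.

Section 2 describes the posterior. Section 3 contains the selection results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. THE SHRINKAGE INDUCED BY THE PRIOR

**2.1. Model and assumptions**

Let $X$ be an $n\times p$ matrix with columns $x_1,\dots,x_p$, and put $S=X^TX$. The working model has independent $N(0,\Omega^{-1})$ rows, with
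$$\Omega\mid D\sim \text{Wishart}(\nu,D^{-1}),\qquad \nu=b+p-1,\qquad D=\text{diag}(d_1,\dots,d_p). \tag{1}$$
Here $b>0$ is fixed, and the $u_j=\log d_j$ are independent with density $e^{-\phi}$. The RIW prior takes
$$d_j\mid\lambda_j\sim\text{Inverse Gamma}(b/2+1,\lambda_j^2/2),\qquad \lambda_j\sim \text{Ga}(a_\lambda,b_\lambda). \tag{2}$$
We assume the following.

(A1) The function $\phi$ is fixed, convex and $C^2$, with $\phi'$ and $\phi''$ bounded. For some $\kappa>0$, $\phi'(u)=\kappa-O(e^{-u})$ as $u\to\infty$.

(A2) $p\ge n^{c_0}$ for a fixed $c_0>0$, and $\log p=o(n)$.

(A3) The true rows are independent $N(0,\Sigma_0)$. The eigenvalues of $\Sigma_0=(\sigma_{ij})$ lie in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda\ge2$. We write $\Omega_0=\Sigma_0^{-1}=(\omega_{0,ij})$.

**Lemma 1:** For fixed $a_\lambda,b_\lambda>0$, the prior (2) satisfies (A1) with $2\kappa=b+2$.

**Remark 1:** The Wishart convention in (1) is that of KBM's Lemma 1. The density in their proof of Theorem 1 carries $d_j^{b/2}$ where (1) gives $d_j^{\nu/2}$. Our results concern the exact posterior under (1), and we make no claim about their printed Gibbs updates.

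A subscript $-k$ deletes coordinate $k$. Let $\beta_k=(-\omega_{kj}/\omega_{kk})_{j\ne k}$. Its true value is $\beta^0_k$, and its posterior mean and covariance are $\hat\beta_k$ and $\hat\Sigma_k$. Put $N=n+\nu$ and
$$r_k(D)=\min_\beta\{\|x_k-X_{-k}\beta\|^2+\beta^TD_{-k}\beta\},\qquad m_k=d_k+r_k(D),$$
and call the minimizer $\beta_k(D)$. The next lemma is standard conjugacy; for the marginal density see Lemma 3.1 of Sarkar et al. (2023).

**Lemma 2:** The posterior density of $u$ is proportional to $e^{-F}$, where
$$F(u)=\sum_j\phi(u_j)-\frac\nu2\sum_ju_j+\frac N2\log\det(S+D).$$
Given $X$ and $D$, we have $\omega_{kk}\sim\chi^2_N/m_k$, and $\beta_k$ has mean $\beta_k(D)$ and covariance $m_k(S_{-k}+D_{-k})^{-1}/(N-2)$.

**2.2. The posterior ridge and the credible regions**

Define
$$\gamma=\frac pn,\qquad \theta=\frac1{1+\gamma},\qquad \tau=\frac{2\kappa p}{n^2},\qquad \epsilon_n=\sqrt{\frac{\log p}n},\qquad \delta_n=(1-\theta)(1-\tau)_+ .$$
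Let $V=\text{diag}(v_1,\dots,v_p)$ solve
$$v_j=\min_\beta\{\sigma_{jj}-2\beta^T\sigma_{-j,j}+\beta^T(\Sigma_0+\gamma V)_{-j}\,\beta\},\qquad j=1,\dots,p. \tag{3}$$
Brouwer's theorem gives a solution with $1/\omega_{0,jj}\le v_j\le\sigma_{jj}$, and we fix one. Positive constants $c,C$ depend only on $b,\phi,c_0,\Lambda$ and, later, the degree bound $s$.

**Theorem 1:** Under (A1)–(A3), the posterior probability that
$$\max_j|d_j/n-\delta_nv_j|\le C\epsilon_n+o(\delta_n)$$
tends to one in probability.

Informally, when $p\gg n$ the data determine $D$ only up to a common factor $t$. The marginal likelihood of $t$ is roughly $t^{n^2/2}e^{-nt/2}$, while the $p$ mixing distributions contribute $t^{-\kappa p}$ for large $t$. The two exponents cancel at $\tau=1$.

Selection depends on $\hat\Sigma_k^{-1}$, which also reflects posterior uncertainty about $D$. Theorem 1 alone does not control this contribution; the next result does. Let $\mu_k$ be the posterior mean of $1/\omega_{kk}$, and put
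$$Q_k(\beta)=(\beta-\hat\beta_k)^T\hat\Sigma_k^{-1}(\beta-\hat\beta_k),\qquad \Gamma_k=\mu_k\hat\Sigma_k^{-1}/n,\qquad g_k=\Gamma_k\hat\beta_k .$$
Then
$$q_k(\beta):=\mu_kQ_k(\beta)/n=q_k(0)-2g_k^T\beta+\beta^T\Gamma_k\beta. \tag{4}$$

**Theorem 2:** Under (A1)–(A3), with probability tending to one, every $k$ satisfies
$$\|\Gamma_k-(\Sigma_0+\delta_nV)_{-k}\|_{\max}+\|g_k-\sigma_{-k,k}\|_\infty\le C\epsilon_n+\{C\|\beta_k^0\|^2+o(1)\}\delta_n .$$
Here $\|\cdot\|_{\max}$ is the largest absolute entry. If $\tau>1/2$, the right side can be replaced by $C\epsilon_n$.

## 3. MODEL SELECTION AND ITS LIMITS

**3.1. The signal threshold**

For a radius $R\ge0$, let $\widehat{\text{ne}}_k(R)$ be the support of the sparsest point of $\{Q_k\le R\}$. Among equally sparse points we take one with the smallest $Q_k$, and break remaining ties by a fixed ordering of supports.

Given radii $R_1,\dots,R_p$, the graph $\hat E_\vee$ contains an edge when either endpoint selects the other. If $\hat E_\vee$ differs from the true edge set $E_0$, then some neighborhood is wrong.

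Fix $s\ge3$. For $0<\rho\le1$, let $\mathcal M_n(\rho)$ consist of the matrices $\Omega_0$ that satisfy (A3), have maximum degree at most $s$, and have $|\omega_{0,ij}|\ge\rho$ on every edge.

**Theorem 3:** Assume (A1) and (A2). There are constants $c_*,C_*>0$ such that the following hold.

(a) If $\rho_n\ge C_*(\epsilon_n+\delta_n)$, then the radii
$$R_k=\min_{\|\beta\|_0\le s}Q_k(\beta)+\frac{n\rho_n^2}{8\Lambda^3\mu_k}$$
recover all neighborhoods with probability tending to one, uniformly over $\mathcal M_n(\rho_n)$.

(b) If $\rho_n\le c_*(\epsilon_n+\delta_n)$, then there are $\Omega_0\in\mathcal M_n(\rho_n)$ for which
$$\Pr(\hat E_\vee=E_0\text{ for some }R_1,\dots,R_p)\to0 .$$

**Corollary 1:** Under (A1) and (A2), node-specific radii can recover all neighborhoods uniformly over $\mathcal M_n(\rho)$, for every fixed $\rho$, if and only if $\delta_n\to0$.

**Remark 2:** No method improves on the order $\epsilon_n$ (Wang, Wainwright and Ramchandran, 2010). For the RIW prior with KBM's choice $b=3$, the rule therefore has the optimal rate when $p=O(\sqrt{n\log n})$ and when $p\ge n^2/5$. It needs signals of order $p/n$ when $\sqrt{n\log n}\le p\le n$. It fails for some fixed signal strength when $c_1n\le p\le(1-c_1)n^2/5$, for any fixed $c_1\in(0,1)$.

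The example behind the term $\delta_n$ is a path with $p-6$ isolated nodes added. We take $\Omega_0=I-J$, where $J$ is the weighted adjacency matrix of
$$3\ \overset{1/4}{\longleftrightarrow}\ 2\ \overset{a}{\longleftrightarrow}\ 1\ \overset{\rho_n}{\longleftrightarrow}\ 4\ \overset{a}{\longleftrightarrow}\ 5\ \overset{1/4}{\longleftrightarrow}\ 6 \tag{5}$$
and $a$ is a small constant. In the regression for node 1, the ridge shrinks the coefficient of node 2. Node 3 makes up part of the loss, and is then preferred to the true neighbor 4.

**3.2. The weighted lasso**

For computation, KBM use the support of the minimizer of
$$Q_k(\beta)+\Delta_k\sum_{j\ne k}\hat\beta_{kj}^{-2}|\beta_j|,\qquad \Delta_k\ge0, \tag{6}$$
where a coordinate with $\hat\beta_{kj}=0$ is excluded. This is a different path of models, so it needs its own lower bound.

**Theorem 4:** Assume (A1), (A2) and $\max(\rho_n,\epsilon_n)\le c_*\delta_n$. Under the model (5), with probability tending to one, no choice of $\Delta_1,\dots,\Delta_p$ in (6) gives $\hat E_\vee=E_0$.

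**3.3. A common radius**

KBM's Theorem 2 uses the same radius at every node. Under that restriction consistency does not return at large $p$.

**Theorem 5:** Assume (A1) and (A2).

(a) Suppose $p=o(n)$ and $\rho$ is fixed. Any nonrandom common radius $R$ with $R/p\to\infty$ and $R/n\to0$ recovers all neighborhoods with probability tending to one, uniformly over $\mathcal M_n(\rho)$.

(b) Suppose $\liminf p/n>0$. There are a fixed $\rho>0$ and $\Omega_0\in\mathcal M_n(\rho)$ such that, with probability tending to one, no common radius gives $\hat E_\vee=E_0$.

## 4. DISCUSSION

The hyperprior on $D$ is intended to let the data choose the amount of shrinkage. Under (A1)–(A3), the leading order of that amount is set by the dimensions and the prior tail, however sparse the truth is. At the sizes $(n,p)=(280,250)$ and $(700,500)$ studied by KBM, $\delta_n$ is about $0.46$ and $0.41$ for $b=3$.

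Our thresholds are sharp up to constants. The lower bounds cover neighborhood recovery and the union rule. They do not cover the intersection rule, which could discard some incorrect neighbors. The radii in Theorem 3(a) use $s$, $\Lambda$ and $\rho_n$, and we prove no corresponding upper bound for (6). Hyperparameters that grow with $n$, as in KBM's simulations, are outside (A1).

## APPENDIX

We drop the subscript $n$ from $\epsilon_n,\delta_n,\rho_n$. Posterior probability and expectation are written $\Pi$ and $\mathbb E$.

It suffices to treat an arbitrary sequence of true matrices. Passing to subsequences, we assume that $\gamma$ has a limit in $[0,\infty]$, and that either $\tau\le1/2$ throughout or $\tau>1/2$ throughout. The $o(1)$ terms may depend on the limit of $\gamma$, but $c$ and $C$ do not. By (A2), $\log N\le C\log p$.

We work on the following events, whose probability tends to one.

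(D1) $\|S/n-\Sigma_0\|_{\max}\le C\epsilon$. If $p\le n/2$, then $S\succeq cnI$.

(D2) If $\gamma\to0$, then $\|S/n-\Sigma_0\|=o(1)$. Moreover, for all $k$, the least squares estimate satisfies $\|\beta_k^{ls}-\beta_k^0\|_\infty\le C\epsilon$ and $\|\beta_k^{ls}-\beta_k^0\|^2\le C\gamma$, and its residual sum of squares is $n\{1+o(1)\}/\omega_{0,kk}$.

(D3) If $\gamma\to\infty$, the matrix $\tilde X$ with columns $\tilde x_j=x_j/\sqrt{\sigma_{jj}}$ satisfies $\|\tilde X\tilde X^T-pI\|\le C\sqrt{np}$. Moreover, $\sum_j|z^T\tilde x_j|\,|z'^T\tilde x_j|\le0.8p$ for all orthonormal $z,z'\in\mathbb R^n$.

All but the last assertion are standard Gaussian tail and singular value bounds. For the last, let $f=\big\||\tilde X^Tz|-|\tilde X^Tz'|\big\|$, with entrywise absolute values. This is a $C$-Lipschitz function of standard normals, with second moment $(2-4/\pi)p$. Hence $\Pr(f<0.8\sqrt p)\le e^{-cp}$. A $0.01$-net of orthonormal pairs has size $e^{Cn}$. Together with the bound on $\|\tilde X\|$, this gives $f^2\ge p/2$ for all pairs. Expanding $f^2$ proves the assertion.

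**Proof of Lemma 1:** Put $\kappa=b/2+1$. Then $u$ is $\log(\lambda^2/2)$ minus the logarithm of an independent $\text{Ga}(\kappa,1)$ variable. Both terms have log-concave densities, so $\phi$ is convex. With $z=\lambda^2e^{-u}/2$, differentiation gives
$$\phi'(u)=\kappa-E(z\mid u),\qquad \phi''(u)=E(z\mid u)-\text{Var}(z\mid u).$$
Given $u$, the density of $\lambda$ is proportional to $\lambda^{2\kappa+a_\lambda-1}e^{-b_\lambda\lambda}e^{-\lambda^2e^{-u}/2}$. Removing either decreasing exponential factor increases the mean of $\lambda^2$. Hence $E(z\mid u)\le\min(\kappa+a_\lambda/2,\ Ce^{-u})$. ∎

**Proof of Theorem 1:**

*Step 1: identities.* Let $G=(S+D)^{-1}$, $W=(I_n+XD^{-1}X^T)^{-1}$ and
$$P=I-D^{1/2}GD^{1/2}=D^{-1/2}X^TWXD^{-1/2}.$$
Block inversion gives $G_{kk}=1/m_k$ and
$$P_{kk}=\frac{r_k}{m_k},\qquad \beta_{kj}(D)=-\frac{G_{jk}}{G_{kk}}=\frac{x_j^TWx_k}{d_j(1-P_{kk})}. \tag{7}$$
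Also $\text{tr}\,P=n-\text{tr}\,W$, and
$$\partial_jF=\phi'(u_j)+\frac n2-\frac N2P_{jj},\qquad \nabla^2F=\text{diag}\{\phi''(u_j)\}+\frac N2\{\text{diag}(P_{jj})-P\circ P\},$$
where $\circ$ is the entrywise product. The matrix $\text{diag}(P_{jj})-P\circ P$ has nonpositive off-diagonal entries and row sums $h_j=(P-P^2)_{jj}=\|Wx_j\|^2/d_j$. It is therefore $\text{diag}(h_j)$ plus a graph Laplacian. Using Cauchy–Schwarz for the second inequality,
$$\nabla^2F\succeq\frac N2\text{diag}(h_j),\qquad h_j\ge \frac{d_jP_{jj}^2}{S_{jj}},\qquad \sum_jh_j=\text{tr}(W-W^2)\le \frac n4. \tag{8}$$
In particular, the posterior of $u$ is log-concave.

*Step 2: two constraints.* Fix a large absolute constant $L$. Let $\mathcal K$ be the set of $D$ satisfying
$$\max_j\Big|\log\frac{nd_j}{\nu r_j(D)}\Big|\le\eta:=C\sqrt{\frac{\log p}{\min(n,p)}}, \tag{9}$$
$$\Big|N\,\text{tr}\,W-n^2+2\sum_j\phi'(u_j)\Big|\le C\epsilon(n^2+p). \tag{10}$$
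We claim that $\Pi(\mathcal K^c)\le N^{-L}$ for suitable $C$.

The value $r_j$ does not depend on $d_j$. Given $u_{-j}$, the negative log density of $t=\log\{nd_j/(\nu r_j)\}$ is, up to a constant,
$$\phi(t+\text{const})+\tfrac N2\log(n+\nu e^t)-\tfrac\nu2t .$$
This function is convex, its derivative at zero is bounded, and its second derivative is of order $\min(n,p)$ on $[-1,1]$. Thus $\Pi(|t|>\eta)\le Ce^{-c\min(n,p)\eta^2}$, and a union bound handles (9).

For (10), put $\Xi=\sum_j\partial_jF$. Then $2\Xi=N\,\text{tr}\,W-n(n+b-1)+2\sum_j\phi'(u_j)$. By (8), $\mathbf 1^T\nabla^2F\,\mathbf 1\le CNn$, so
$$F(u-t\mathbf 1)\le F(u)-t\Xi+CNnt^2 .$$
Integrating $e^{-F(u-t\mathbf 1)}$ over $u$ gives $\mathbb Ee^{t\Xi}\le e^{CNnt^2}$ for all real $t$. Hence $|\Xi|\le C\sqrt{Nn\log p}=C\epsilon n\sqrt N$ with the required probability. This implies (10) and proves the claim.

By (7) and (9), on $\mathcal K$,
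$$P_{jj}=\frac nN\{1+O(\eta)\},\qquad 1-P_{jj}=\frac\nu N\{1+O(\eta)\}. \tag{11}$$

*Step 3: solving the constraints.* Put $\beta_k^*=\{(\Sigma_0+\gamma V)_{-k}\}^{-1}\sigma_{-k,k}$. We prove the following uniformly over $D\in\mathcal K$. The first assertion is the theorem, and the others are used later.

(K1) $\max_j|d_j-n\delta v_j|\le w$, where $w=o(n\delta)$ if $\tau\le1/2$, and $w=Cn\epsilon$ if $\tau>1/2$.

(K2) $c\le d_j\le Cn$ for all $j$, and $\max_jd_j\le C\min_jd_j$.

(K3) $\max_k\|\beta_k(D)-\beta_k^*\|_\infty\le\theta\{C\epsilon+o(1-\theta)\}$.

*Case I: $\gamma\to0$.* Since $r_j\le S_{jj}$, (9) gives $d_j\le Cp$. Evaluating the ridge criterion at $\beta_j^{ls}$ shows that $r_j$ exceeds the least squares residual sum by at most $Cp$. Hence $d_j=p\{1+o(1)\}/\omega_{0,jj}$. By (3), $v_j=1/\omega_{0,jj}+O(\gamma)$, which proves (K1) and (K2). Next,
$$\beta_k^{ls}-\beta_k(D)=(S_{-k}+D_{-k})^{-1}D_{-k}\beta_k^{ls}.$$
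Both this vector and $\beta_k^0-\beta_k^*$ equal $\gamma\{(\Sigma_0)_{-k}\}^{-1}V_{-k}\beta_k^0+o(\gamma)$ in Euclidean norm. Now (D2) gives (K3).

*Case II: $\gamma$ has a positive finite limit.* In this case the $O(\cdot)$ terms may depend on that limit. Put $\bar D=n\theta\gamma V$ and $\Psi=n\bar D^{-1/2}\Sigma_0\bar D^{-1/2}$. By (3), the matrix
$$(I+\theta\Psi)^{-1}=\gamma V^{1/2}(\Sigma_0+\gamma V)^{-1}V^{1/2}$$
has constant diagonal $1-\theta$. Hence $f(t)=t+n^{-1}\text{tr}\{I-(I+t\Psi)^{-1}\}$ satisfies $f(\theta)=1$. Also $f'\ge1$ on $[0,\infty)$.

We need a standard resolvent approximation (cf. Silverstein, 1995), and include its Gaussian proof. Let $Y=X\bar D^{-1/2}$, $M=(I+Y^TY)^{-1}=I-P(\bar D)$ and
$$\hat\theta=\text{tr}\,W(\bar D)/n=1-\text{tr}(I-M)/n .$$
Write $\mathbb E_0$ for sampling expectation. Gaussian integration by parts in $\mathbb E_0(Y^TYM)$ gives
$$I-\mathbb E_0M=\Psi\,\mathbb E_0(\hat\theta M)-n^{-1}\Psi\,\mathbb E_0(M-M^2).$$
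The variable $\hat\theta$ and each entry of $M$ are $2$-Lipschitz in $Y$, so they are sub-Gaussian at scale $O(n^{-1/2})$. With $\bar\theta=\mathbb E_0\hat\theta$, it follows that $\|\mathbb E_0M-(I+\bar\theta\Psi)^{-1}\|=O(n^{-1/2})$. Taking traces gives $f(\bar\theta)=1+O(n^{-1/2})$, and so $\bar\theta=\theta+O(n^{-1/2})$.

Therefore $\|M-(I+\theta\Psi)^{-1}\|_{\max}=o(1)$ with probability tending to one. On this event, (7) gives
$$\bar d_j/r_j(\bar D)=\gamma\{1+o(1)\},\qquad \|\beta_k(\bar D)-\beta_k^*\|_\infty=o(1). \tag{12}$$

Now take $D\in\mathcal K$, and let $j$ attain $t=\max_l|\log(d_l/\bar d_l)|$. Let $z$ be the ridge residual of $x_j$ at $\bar D$, and put $\alpha=\|z\|^2/r_j(\bar D)\le1$. Since $z^Tx_j=r_j(\bar D)$, we have $\alpha\ge r_j(\bar D)/S_{jj}$, which is bounded away from zero.

Set $A=\alpha+(1-\alpha)e^t$. Evaluating the ridge criterion at $\beta_j(\bar D)$ gives $r_j(e^t\bar D)\le A\,r_j(\bar D)$. With $K=X_{-j}\bar D_{-j}^{-1}X_{-j}^T$, Cauchy–Schwarz gives
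$$r_j(e^{-t}\bar D)=x_j^T(I+e^tK)^{-1}x_j\ge\frac{(z^Tx_j)^2}{z^T(I+e^tK)z}=\frac{r_j(\bar D)}A .$$
By monotonicity, $r_j(D)/r_j(\bar D)\in[1/A,A]$. By (9) and (12), this ratio equals $(d_j/\bar d_j)\{1+o(1)\}$. Thus $e^t\le A\{1+o(1)\}$, so $\alpha(1-e^{-t})=o(1)$ and $t=o(1)$.

This proves (K1) and (K2). It also gives $\|G(D)-G(\bar D)\|=o(1/n)$, so (K3) follows from (7) and (12).

*Case III: $\gamma\to\infty$.* Here (11) is an approximate version of the equations of Tyler (1987). The following use of (D3) is in the spirit of the $\infty$-expansion condition of Lau and Ramachandran (2025).

Write $W^{-1}=I+\sum_j\varpi_j\tilde x_j\tilde x_j^T$ with $\varpi_j=\sigma_{jj}/d_j$. Let $\ell_-\le\ell_+$ be its extreme eigenvalues. Since $P_{jj}=\varpi_j\tilde x_j^TW\tilde x_j$, (11) and (D1) give
$$(1-C\epsilon)\ell_-\le N\varpi_j\le(1+C\epsilon)\ell_+ .$$
Take orthonormal eigenvectors for $\ell_+$ and $\ell_-$, and let $z,z'$ be their sum and difference divided by $\sqrt2$. Then
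$$\ell_+-\ell_-=2\sum_j\varpi_j(z^T\tilde x_j)(z'^T\tilde x_j).$$
Center each $\varpi_j$ at $(\ell_++\ell_-)/(2N)$ and apply both parts of (D3). This yields
$$\ell_+-\ell_-\le0.8(\ell_+-\ell_-)+C\zeta\ell_+,\qquad \zeta=\epsilon+\gamma^{-1/2}.$$
Consequently, with $t=N\,\text{tr}\,W/n$,
$$\|NW/t-I\|\le C\zeta,\qquad d_j=t\sigma_{jj}\{1+O(\zeta)\}. \tag{13}$$

It remains to find $t$. By (10),
$$t/n=1-2n^{-2}\textstyle\sum_j\phi'(u_j)+O\{\epsilon(1+\tau)\}. \tag{14}$$
Since $\phi'\le\kappa$ and $t>0$, we have $t/n\ge(1-\tau)_+-C\epsilon$. If $t\ge\sqrt n$, then (A1) gives $\phi'(u_j)\ge\kappa-C/\sqrt n$, and so
$$t/n\le1-\tau+C\epsilon(1+\tau)\le(1-\tau)_++2C\epsilon .$$
The final bound is trivial if $t<\sqrt n$. Thus $t/n=(1-\tau)_++O(\epsilon)$.

Since $e^{-\phi}$ is integrable, $\phi'$ has a negative limit at $-\infty$. If $t$ were below a small constant, every $\phi'(u_j)$ would be below a negative constant. Then (14) would give $t>n/2$, a contradiction. With (13), this proves (K2).

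By (3), $v_j=\sigma_{jj}+O(1/\gamma)$. Also $\delta\ge1/3$ when $\tau\le1/2$, and $\zeta\le C\epsilon$ when $\tau>1/2$. This proves (K1). Finally, (7) and (13) give $\beta_{kj}(D)/\theta=\sigma_{jk}/\sigma_{jj}+o(1)$. The same holds for $\beta^*_{kj}/\theta$ by its definition, which proves (K3). ∎

**Proof of Theorem 2:**

*Step 1: the exceptional set.* Borell's (1974) inequality states the following. If a log-concave probability measure gives mass $\alpha>1/2$ to a symmetric convex set $\mathcal B$, then it gives mass at most $\{(1-\alpha)/\alpha\}^{(t+1)/2}$ to $(t\mathcal B)^c$, for all $t\ge1$.

By (K2), $\mathcal B=\{\|u\|_\infty\le2\log N\}$ contains $\mathcal K$. Hence
$$\Pi(\|u\|_\infty>2t\log N)\le N^{-Lt/3},\qquad t\ge1 .$$
Every integrand below is bounded by a fixed power of $Ne^{\|u\|_\infty}$. For large $L$, all the expectations are therefore finite, and $\mathcal K^c$ contributes $O(N^{-10})$ to each. We absorb these contributions without further comment.

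*Step 2: a matrix sandwich.* Fix $k$ and drop it from the notation. Put $Z=X_{-k}$ and $y=x_k$, and restrict diagonal matrices to the coordinates other than $k$.

On $\mathcal K$ we have $\|\beta(D)\|^2\le Cn/N$. For $p\le n/2$ this follows from $\|Z\beta(D)\|\le\|y\|$ and (D1). Otherwise it follows from $\beta(D)^TD\beta(D)\le r_k\le Cnd_k/\nu$ and (K2). Hence $\|\hat\beta\|^2\le Cn/N$ as well.

Define
$$D_+=n\delta V+wI,\qquad D_-=(n\delta V-wI)_+,\qquad H=Z^TZ+D,\qquad H_\pm=Z^TZ+D_\pm .$$
On $\mathcal K$, $0\preceq H_-\preceq H\preceq H_+$. Put $\mu'=\mathbb E(m1_{\mathcal K})/(N-2)$. Then $\mu'\ge c/N$ and $\mu/\mu'=1+O(N^{-9})$. By Lemma 2,
$$\hat\Sigma=\mathbb E(mH^{-1})/(N-2)+B,\qquad B=\text{Cov}\{\beta(D)\mid X\}.$$
This gives $\mu'\hat\Sigma^{-1}\preceq H_+$.

For the other direction, apply $A^{-1}\succeq2H_--H_-AH_-$ with $A=\hat\Sigma/\mu'$, and use $H_-H^{-1}H_-\preceq H_-$ on $\mathcal K$. We obtain
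$$\mu'\hat\Sigma^{-1}=H_+-U,\qquad 0\preceq U\preceq(2w+1)I+T,\qquad T=H_-BH_-/\mu'. \tag{15}$$
Since $H\beta(D)=Z^Ty$, we also have
$$\mu'\hat\Sigma^{-1}\hat\beta=Z^Ty+\mathbb E\{(D_+-D)\beta(D)\}-U\hat\beta . \tag{16}$$
The middle term has norm at most $Cw+1$. By (D1), (15), (16) and Cauchy–Schwarz for $U$, it suffices to show that, for $z=\hat\beta$ and for every coordinate vector $z=e_j$,
$$z^TTz\le\begin{cases}Cw+1,&\tau>1/2,\\ n\delta\{C\|\beta^0\|^2+o(1)\}+1,&\tau\le1/2.\end{cases} \tag{17}$$

*Step 3: $\tau>1/2$.* Since $H_-\beta(D)=Z^Ty-(D-D_-)\beta(D)$,
$$z^TTz\le\mathbb E\big[\{z^T(D-D_-)\beta(D)\}^2\big]/\mu' .$$
On $\mathcal K$ we have $(D-D_-)^2\preceq2wD$. For $z=e_j$, use (7), (11) and $P_{jk}^2\le P_{jj}P_{kk}$ to bound the integrand by
$$2w\,d_j\beta_j(D)^2=2w\,mP_{jk}^2/(1-P_{kk})\le Cwm(n/N)^2 .$$
For $z=\hat\beta$, the integrand is at most $2w\|\hat\beta\|^2r_k\le Cwm(n/N)^2$. In both cases $z^TTz\le Cwn^2/N+1$. This is (17), because $N>n^2/(4\kappa)$.

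*Step 4: $\tau\le1/2$.* Now $\delta\asymp p/N$. On $\mathcal K$ we have $d_j\asymp n\delta$ and $m=d_k/(1-P_{kk})\asymp n$, so $N\mu'\ge cn$.

The inequality of Brascamp and Lieb (1976) states that $\text{Var}\,f\le\mathbb E\{\nabla f^T(\nabla^2F)^{-1}\nabla f\}$ under a density proportional to $e^{-F}$ with $\nabla^2F\succ0$. Apply it to $f=z^TH_-\beta(D)$. We have $\partial_kf=0$, and $\partial_lf=-(z^TH_-H^{-1})_l\,d_l\beta_l(D)$ for $l\ne k$. By (8),
$$z^TTz\le\frac{2\|z\|^2}{N\mu'}\,\mathbb E\Big[\|H_-H^{-1}\|^2\max_l\frac{d_l^2\beta_l(D)^2}{h_l}\Big].$$
On $\mathcal K$ the factors are bounded as follows:

- $\|H_-H^{-1}\|\le1+2w/\min_ld_l\le2$.
- By (8) and (11), $d_l^2/h_l\le d_lS_{ll}/P_{ll}^2\le C\delta N^2$.
- By (K3) and $\|\beta^*\|\le\theta\Lambda^2\|\beta^0\|$, we have $\|\beta(D)\|_\infty\le(n/N)\{C\|\beta^0\|+o(1)\}$.

Substitution gives (17). ∎

**Proof of Theorem 3:** (a) Let $\|\beta\|_0\le s$ and $h=\beta-\beta_k^0$, so that $\|h\|_0\le2s$. By (4),
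$$q_k(\beta)-q_k(\beta_k^0)=h^T\Gamma_kh+2h^T(\Gamma_k\beta_k^0-g_k).$$
Since $(\Sigma_0)_{-k}\beta_k^0=\sigma_{-k,k}$, Theorem 2 gives $\|\Gamma_k\beta_k^0-g_k\|_\infty\le C(\epsilon+\delta)$. Since $\epsilon+\delta\le1/C_*$, it also gives $h^T\Gamma_kh\ge\|h\|^2/(2\Lambda)$ for large $C_*$. Hence, for large $C_*$,
$$q_k(\beta)-q_k(\beta_k^0)\ge\frac{\|h\|^2}{4\Lambda}-C(\epsilon+\delta)^2\ge\frac{\|h\|^2}{4\Lambda}-\frac{\rho^2}{16\Lambda^3}. \tag{18}$$
Thus $\beta_k^0$ belongs to the stated region.

If $\beta$ omits a true neighbor, then $\|h\|\ge\rho/\Lambda$. The right side of (18) is then at least $3\rho^2/(16\Lambda^3)$, so $\beta$ is outside the region. A sparsest point therefore contains every true neighbor and has no more nonzero entries than $\beta_k^0$.

(b) Let $a\le1/8$ be a sufficiently small constant, and put $c_*=a^2/4$. The constants below do not depend on $a$.

Suppose first that $\epsilon\le a^2\delta$. Then $\rho\le a^2\delta$, and the model (5) belongs to $\mathcal M_n(\rho)$. Here $\beta_1^0=ae_2+\rho e_4$. From $\Sigma_0=\sum_{l\ge0}J^l$ we see that $\sigma_{23}\ge1/4$, and that covariances between $\{1,2,3\}$ and $\{4,5,6\}$ are $O(\rho)$. For node 1 and $i,j\in\{2,3,4\}$, Theorem 2 gives
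$$\Gamma_{ij}=\sigma_{ij}+\delta v_j1_{\{i=j\}}+O(a^2\delta),\qquad g_j=a\sigma_{j2}+O(a^2\delta).$$
In particular, this $3\times3$ block of $\Gamma$ has eigenvalues in $[c,C]$.

For $i,j\in\{3,4\}$, put $\Gamma_{ij\cdot2}=\Gamma_{ij}-\Gamma_{i2}\Gamma_{2j}/\Gamma_{22}$ and $\xi_j=g_j-\Gamma_{j2}g_2/\Gamma_{22}$. Then
$$\xi_j=\frac{a\delta v_2\sigma_{j2}}{\sigma_{22}+\delta v_2}+O(a^2\delta),\qquad\text{so that}\qquad \xi_3\ge ca\delta,\quad|\xi_4|\le Ca^2\delta. \tag{19}$$
Adding $j$ to the support $\{2\}$ lowers the minimum of $q_1$ by $\xi_j^2/\Gamma_{jj\cdot2}$. For small $a$, the support $\{2,3\}$ therefore has a strictly smaller minimum than $\{2,4\}$. Likewise $\{2\}$ has a strictly smaller minimum than $\{4\}$, because $g_2\ge ca$ and $|g_4|\le Ca^2$.

Hence no radius selects $\{4\}$ or $\{2,4\}$ at node 1. Whenever node 1 selects node 4, it also selects a false neighbor. By symmetry, the same is true when node 4 selects node 1. Thus $\hat E_\vee$ either misses the edge $\{1,4\}$ or contains a false edge.

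Suppose next that $\epsilon>a^2\delta$, so that $\rho\le\epsilon/2$. Here a standard second moment argument applies. Over all radii, each node selects at most one singleton. Let $\mathcal A_{jk}$ be the event that some radius selects $\{j\}$ at node $k$ or $\{k\}$ at node $j$. At most $p$ of these events occur. So under $\Sigma_0=I$, some pair has $\Pr(\mathcal A_{jk})\le2/(p-1)$.

Give this pair correlation $\rho$ and leave all other nodes isolated. The resulting model is in $\mathcal M_n(\rho)$, and $\hat E_\vee=E_0$ requires $\mathcal A_{jk}$. Its likelihood ratio against $\Sigma_0=I$ has second moment $(1-\rho^2)^{-n}\le\sqrt p$. By Cauchy–Schwarz, $\mathcal A_{jk}$ has probability at most $\{2\sqrt p/(p-1)\}^{1/2}\to0$. ∎

**Proof of Corollary 1:** If $\delta_n\to0$, apply Theorem 3(a). Otherwise apply Theorem 3(b) along a subsequence on which $\delta_n$ is bounded away from zero. ∎

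**Proof of Theorem 4:** We have $\rho,\epsilon\le a^2\delta$, so (19) holds. We first order the weights at node 1. By definition,
$$\beta_1^*/\theta=\big[\{\theta\Sigma_0+(1-\theta)V\}_{-1}\big]^{-1}(\Sigma_0)_{-1}(ae_2+\rho e_4).$$
The inverted matrix has eigenvalues in $[1/\Lambda,\Lambda]$. Delete the term $\rho e_4$ and the covariances between $\{2,3\}$ and $\{4,5,6\}$. This changes the vector by $O(\rho)$ and leaves a vector supported on $\{2,3\}$. By Cramer's rule, its two coordinates are, up to a common factor in $[c,C]$,
$$a\{\theta(\sigma_{22}\sigma_{33}-\sigma_{23}^2)+(1-\theta)\sigma_{22}v_3\}\qquad\text{and}\qquad a(1-\theta)v_2\sigma_{23}.$$
Both are at least $ca(1-\theta)$. Since $\delta\le1-\theta$, (K3) shows that $\hat\beta_1/\theta$ differs from this vector by $O\{a^2(1-\theta)\}$ in each coordinate. Hence $|\hat\beta_{14}|<\min(|\hat\beta_{12}|,|\hat\beta_{13}|)$.

Suppose the minimizer $\tilde\beta$ of (6) at node 1 has support $\{4\}$ or $\{2,4\}$. Put $z=g-\Gamma\tilde\beta$. The optimality conditions and the ordering of the weights give $z_4\tilde\beta_4\ge0$ and $|z_2|,|z_3|\le|z_4|$. Eliminating $\tilde\beta_2$ yields
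$$\xi_j=z_j-(\Gamma_{j2}/\Gamma_{22})z_2+\Gamma_{j4\cdot2}\tilde\beta_4,\qquad j=3,4.$$
Since $|\Gamma_{42}|/\Gamma_{22}\le1/2$, the equation for $j=4$ gives $|\xi_4|\ge|z_4|/2+c|\tilde\beta_4|$. The equation for $j=3$ then gives $|\xi_3|\le C|\xi_4|$, which contradicts (19) for small $a$. The same argument applies at node 4, and we conclude as in Theorem 3(b). ∎

**Proof of Theorem 5:** (a) Here $\mu_k\asymp1$. Case I above and (D2) give $\|\hat\beta_k-\beta_k^0\|^2\le C\gamma$. By (15),
$$Q_k(\beta_k^0)\le\|H_+\|\,\|\hat\beta_k-\beta_k^0\|^2/\mu'\le Cp<R .$$
By (18), every $s$-sparse vector that omits a true neighbor has $Q_k\ge cn\rho^2>R$. Hence the sparsest point has the true support.

(b) If $\tau\le1/2$, then $\delta$ is bounded away from zero and Theorem 3(b) applies. Suppose $\tau>1/2$. Let $\Omega_0=I-A/8$, where $A$ is the adjacency matrix of the complete graph on nodes $1,\dots,4$, with all other nodes isolated.

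On $\mathcal K$ we have $\|y-Z\beta(D)\|^2\le r_k\le Cn^2/\nu\le C$. Also $\hat\beta^TD_+\hat\beta\le C$, and (15) and (17) give $\hat\beta^TU\hat\beta\le Cn\epsilon$. Therefore (15) and (D1) give $q_k(0)=\sigma_{kk}+o(1)$.

By (11) and (13), $m_k=t\sigma_{kk}\{1+o(1)\}$ on $\mathcal K$. Hence $\mu_k=\bar\mu\sigma_{kk}\{1+o(1)\}$, where $\bar\mu$ does not depend on $k$. It follows that $\bar\mu Q_5(0)/n\to1$. For distinct $j,k\le4$ we have $\sigma_{jk}\ge1/8$, and Theorem 2 gives
$$\frac{\bar\mu}n\min_xQ_k(xe_j)=1-\frac{\sigma_{jk}^2}{\sigma_{kk}(\sigma_{jj}+\delta v_j)}+o(1)\le1-c .$$

Suppose a common radius $R$ gives $\hat E_\vee=E_0$. Then nodes $5,\dots,p$ select nothing, so $R\ge Q_5(0)$. Each of nodes $1,\dots,4$ then selects at most one neighbor. This produces at most four edges, whereas $E_0$ has six. ∎
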